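# Undecidability in Stochastic Programs with Exact Dominance Constraints, Mixed-Integer Linear Recourse, and Unbounded Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage programs with rational coefficients whose cost, generated by mixed-integer linear recourse, must dominate an infinitely supported benchmark to first order, without tolerance. Suppose that only the right-hand side is random and that its nonconstant components are independent standard normal variables. We show that optimality of a given feasible point is undecidable when the first stage ranges over a box. With one additional unbounded first-stage variable, feasibility is undecidable, and the infimum can be a noncomputable real number. For Poisson and uniform right-hand sides, with one of the Poisson variables also entering the technology matrix, feasibility is undecidable already over a box. In that setting, some solvable instance has neither a computable feasible point nor a computable optimal value.

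## 1 Introduction

A two-stage stochastic program arises when some variables of an optimization problem must be fixed before its random data are known. Consider the random mixed-integer linear program

$$\min\{c^\top x+q^\top y:\ Tx+Wy=z(\omega),\ x\in X,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\},\tag{1}$$

where $x$ is chosen before the observation and $y$ afterwards. The set $X\subseteq\mathbb R^m$ is a polyhedron, and all deterministic coefficients are rational. The technology matrix $T$ is deterministic unless we say otherwise. With the value function

$$\Phi(t):=\min\{q^\top y:\ Wy=t,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\},\tag{2}$$

the cost of $x$ is the random variable $f(x,\omega):=c^\top x+\Phi(z(\omega)-Tx)$. All our models satisfy the customary assumptions

- **(A1)** (complete recourse) $W(\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'})=\mathbb R^s$,
- **(A2)** (dual feasibility) $W^\top u\le q$ for some $u\in\mathbb R^s$.

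They make $\Phi$ finite and lower semicontinuous.

Write $F_x(\eta):=\mathbb P[f(x,\omega)\le\eta]$. The cost of $x$ dominates a benchmark $d(\omega)$ to first order, written $f(x,\omega)\preceq_1 d(\omega)$, if

$$F_x(\eta)\ge\mathbb P[d\le\eta]\qquad\forall\eta\in\mathbb R.\tag{3}$$

A natural benchmark is the cost of a reference decision. The resulting optimization problem is

$$\inf\{g^\top x:\ f(x,\omega)\preceq_1 d(\omega),\ x\in X\}.\tag{4}$$

Optimization under dominance constraints goes back to Dentcheva and Ruszczyński [3]; see [2] for stability in the first-order case. Model (4) is due to Gollmer, Neise and Schultz [6]. They proved that its constraint set is closed and that, for compact $X$, its optimal value is lower semicontinuous in the distribution of $z$. For finite distributions and bounded $X$ they gave an equivalent mixed-integer linear program and a decomposition method. This leaves the question whether (4) can be solved, at least in principle, for distributions such as the normal one.

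We show that in general it cannot.

- Let the nonconstant components of $z$ be independent standard normal variables. Then optimality of a given feasible point is undecidable over boxes $X$. If one further variable ranges over $\mathbb R_+$, feasibility is undecidable. In both statements the recourse model and the benchmark are fixed, and only the box and the tested point vary. With the unbounded variable, the infimum in (4) can also be noncomputable (Theorem 3.2).
- Let $z$ have Poisson and uniform components, and let $T$ depend on one of the Poisson variables. Then feasibility is undecidable over boxes in $[0,1]^9$. Some instance over a box has optimal solutions, but no computable feasible point and no computable optimal value (Theorem 3.4).

A real number is called computable if some algorithm approximates it to any requested accuracy. The results concern the exact constraint (3) and benchmarks with infinite support. These benchmarks are costs of reference decisions in explicit recourse models, and their distribution functions are computable.

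Earlier complexity results for stochastic programs include #P-hardness of two-stage expectation models [4, 7], an analysis of small second stages [1], and NP-hardness of chance constraints with random right-hand side [11]. Undecidability in optimization goes back to Jeroslow [9], who derived it for quadratically constrained integer programs from Hilbert's tenth problem [12]. Poss, Kurtz, Goerigk and Henke [14] reproduce such quadratic constraints in robust problems with decision-dependent uncertainty. Richardson [16] obtains integers from the zeros of the sine function.

In our instances no decision variables are multiplied, the first stage is continuous, and at most one of its variables is unbounded. The unbounded integers come from the quantifier over $\eta$ in (3). Integer recourse allows us to place a prescribed polynomial inequality at every integer threshold. That a discrete sequence together with polynomial inequalities can encode arithmetic is a known principle in model theory [8].

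In Section 2 we show which systems of inequalities (3) can express. Section 3 contains the undecidability results. Section 4 treats a decidable case and states what remains open.

## 2 Structure of the Constraint Set

Throughout this section, $x=(x_0,\dots,x_{m-1})\in[0,1]^m$. We assemble recourse problems from integer random variables $k_j$, called *levels*, and binary random variables $b_i$, called *signals*. By $\|t\|$ we denote the distance from $t$ to the nearest integer. There are two settings.

**Setting N.** Let $\zeta$ be standard normal, with distribution function $G$. Put $n_0:=1$ and

$$k_0=\lceil|\zeta|\rceil,\quad k_j=\lceil\zeta/12\rceil-j+1\ \ (j=1,2,3),\quad k_4=\lceil\zeta/24\rceil-1,\quad b_i=\lceil\zeta+x_i\rceil-\lceil\zeta\rceil.$$

**Setting P.** Let $Y$ be Poisson with mean one and $\upsilon$ uniform on $[0,1]$. Fix an integer $n_0\ge1$ and put

$$k_0=n_0+Y,\quad k_1=Y,\quad k_2=Y+1,\quad b_0=\mathbf 1\{\upsilon<x_0\},\quad b_i=\mathbf 1\{\upsilon<\|k_0x_i\|\}\ \ (i\ge1).$$

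Each level and each signal uses its own independent copy of the *basic variable* $\zeta$, $Y$ or $\upsilon$. There is only one $k_0$. The other levels and the signals may be replicated with fresh basic variables. Replacing $x_0$ by $1/2$ in $b_0$ gives a fair coin in either setting.

For integers $n\ge n_0$ define

$$h_j(n):=\mathbb P[k_j=n\mid k_j\le n]\quad(j\ge1),\qquad a_i(x,n):=\mathbb P[b_i=1\mid k_0=n].$$

In Setting P we have $a_0=x_0$ and $a_i=\|nx_i\|$ for $i\ge1$. In Setting N we have $a_i=p(x_i)$, where

$$p(t):=\sum_{l\in\mathbb Z}\bigl(G(l)-G(l-t)\bigr)\tag{5}$$

is a computable increasing homeomorphism of $[0,1]$.

For each $x$, every signal is almost surely determined by a solvable system of mixed-integer linear inequalities. Indeed, $\lceil t\rceil$ is the only integer in $[t,t+1]$ if $t\notin\mathbb Z$. For $t\in[0,1]$ with $t\ne\upsilon$, the conditions $b-1\le t-\upsilon\le b$ and $b\in\{0,1\}$ force $b=\mathbf 1\{\upsilon<t\}$. Finally, the system

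$$t=l+\delta^+-\delta^-,\quad 0\le\delta^+\le\beta/2,\quad 0\le\delta^-\le(1-\beta)/2,\quad l\in\mathbb Z,\quad\beta\in\{0,1\}$$

forces $\delta^++\delta^-=\|t\|$.

A *model of type N or P* consists of data $(c,q,T,W,z)$ satisfying (A1) and (A2), where the components of $z$ are rational constants or independent basic variables of the respective setting. In type N, $T$ is deterministic. In type P, $T=T_0+Y(\omega)T_1$, where $Y$ is the basic variable of $k_0$.

**Proposition 2.1** *In either setting, let $P_0,\dots,P_{R-1}$ be polynomials in $(a,h)$ with integer coefficients. One can compute a model of the corresponding type such that the following holds for all $x\in[0,1]^m$. The cost $f(x,\omega)$ is almost surely an integer not smaller than $Rn_0$, and*

$$F_x(Rn+r)-F_0(Rn+r)=\gamma_n\,a_0(x,n)\,P_r\bigl(a(x,n),h(n)\bigr)\tag{6}$$

*for $n\ge n_0$ and $0\le r<R$. The numbers $\gamma_n$ do not depend on $x$, and $\gamma_n\ge\gamma\,\mathbb P[k_0=n]$ for some $\gamma>0$.*

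**Proof:** We first describe the desired cost, then realize it by a recourse problem, and finally verify (6).

Write each $a_0P_r$ as a sum of monomials with coefficients $\pm1$, allowing repetitions. We call these signed monomials *terms*. Take $M$ fair coins, where $2^M$ is at least the total number of terms, and assign a separate outcome of the coins to each term.

For a term $\theta=\pm a^\mu h^\nu$, let $\mathcal B_\theta$ consist of $\mu_i$ copies of $b_i$ for each $i$. Let $\mathcal K_\theta$ consist of $k_0$ and $\nu_j$ copies of $k_j$ for each $j\ge1$. Denote by $\mathcal K$ the family of all levels used, including $k_0$, and by $\kappa$ their maximum. Put

$$A_\theta:=\prod_{b\in\mathcal B_\theta}b\ \text{ if $\theta$ has negative sign},\qquad A_\theta:=1-\prod_{b\in\mathcal B_\theta}b\ \text{ otherwise}.$$

If the coins select a term $\theta$ of $a_0P_r$, set

$$\rho:=r,\qquad e:=A_\theta\cdot\mathbf 1\{k=\kappa\text{ for all }k\in\mathcal K_\theta\}.$$

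If they select no term, set $\rho:=e:=0$. We shall arrange that

$$f(x,\omega)=R\kappa+\rho+e\qquad\text{almost surely}.\tag{7}$$

Let $c=0$. Equality rows copy the basic variables into free continuous second-stage variables. In Setting P, further rows of this kind copy the products $k_0x_i$. All remaining constraints are written as inequalities of type $\ge$. They include the systems that determine the vector $\mathbf b$ of all coins and signals.

Each level $k\in\mathcal K$ is the least integer that is not below any of finitely many affine functions $L$ of its basic variable. We introduce integer variables $\tilde k$ and $\tilde\kappa\ge0$ with

$$\tilde k\ge L\ \text{ for these }L,\qquad \tilde\kappa\ge\tilde k\qquad(k\in\mathcal K).\tag{8}$$

Consider a binary vector $\varepsilon$, of the same length as $\mathbf b$, whose coin entries select a term $\theta$ of $a_0P_r$. The Hamming distance $\Delta(\mathbf b,\varepsilon)$ is affine in $\mathbf b$. With variables $\tilde\rho,\tilde e\ge0$ we require, for every such $\varepsilon$,

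$$\tilde\rho\ge r-R\,\Delta(\mathbf b,\varepsilon),\qquad \tilde e\ge A_\theta(\varepsilon)-\Delta(\mathbf b,\varepsilon)-\sum_{k\in\mathcal K_\theta}(\tilde\kappa-\tilde k).$$

The objective is $R\tilde\kappa+\tilde\rho+\tilde e$.

The rows with $\varepsilon\ne\mathbf b$ are redundant. If $\tilde\kappa=\kappa$, it is optimal to take $\tilde k=k$ for all $k$, which gives the value (7). If $\tilde\kappa>\kappa$, the value is at least $R\kappa+R+\rho$, which is no smaller.

To obtain complete recourse, add one variable $v\in\mathbb Z_+$, at cost $4R$, to the left-hand side of every inequality row. Sign restrictions and copying rows stay unchanged. If $v\ge1$, the relaxed rows (8) give $\tilde\kappa\ge\kappa-1-2v$. The cost is then at least

$$R(\kappa-1-2v)+4Rv\ge R\kappa+R\ge R\kappa+\rho+e.$$

Thus (7) persists. Splitting the free variables and adding slacks gives the form (2). Every right-hand side is feasible for large $v$, so (A1) holds. Since $q\ge0$, so does (A2).

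It remains to verify (6). By (7),

$$F_x(Rn+r)=\mathbb P[R\kappa+\rho\le Rn+r]-\mathbb P[\kappa=n,\ \rho=r,\ e=1].$$

The first probability does not depend on $x$. By independence, a term $\theta=\pm a^\mu h^\nu$ of $a_0P_r$ contributes

$$\gamma_n\,h(n)^\nu\,\mathbb E[A_\theta\mid k_0=n],\qquad\text{where}\quad\gamma_n:=2^{-M}\,\mathbb P[k_0=n]\prod_{k\in\mathcal K\setminus\{k_0\}}\mathbb P[k\le n],$$

to the second. The conditional expectation equals $a(x,n)^\mu$ for a negative term and $1-a(x,n)^\mu$ for a positive one. Since $\mu_0\ge1$, we have $a(0,n)^\mu=0$. Subtracting the expression for $x=0$ gives (6). The product in $\gamma_n$ is positive and nondecreasing for $n\ge n_0$, which gives the lower bound. □

**Corollary 2.2** *In this model, with $d:=f(0,\omega)$, a point $x\in[0,1]^m$ satisfies (3) if and only if $x_0=0$ or*

$$P_r\bigl(a(x,n),h(n)\bigr)\ge0\qquad\forall r,\ \forall n\ge n_0.\tag{9}$$

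*If $x_0=0$, then $F_x=F_0$.*

One unbounded first-stage variable removes the alternative $x_0=0$.

**Proposition 2.3** *In Setting N, keep the benchmark of Corollary 2.2. There is an extended model of type N, with first-stage variables $(x,x_\infty)\in[0,1]^m\times\mathbb R_+$, such that:*

*(i) If $(x,x_\infty)$ satisfies the dominance constraint, then $x_0>0$ and (9) holds.*

*(ii) If $x_0>0$ and $\inf_{r,n}P_r(a(x,n),h(n))>0$, then $(x,x_\infty)$ satisfies the dominance constraint for all large $x_\infty$.*

**Proof:** Take a new standard normal variable $\zeta'$. In the second stage, minimize a new variable $y'\ge0$ subject to the old rows and to $y'\ge q^\top y$ and $y'+x_\infty\ge\zeta'$. This preserves (A1) and (A2). The cost becomes $\max\{f(x,\omega),\zeta'-x_\infty\}$, with distribution function $F_x(\eta)G(\eta+x_\infty)$.

Since $G<1$, dominance requires $F_x\ge F_0$ and $F_x\ne F_0$. Corollary 2.2 gives (i).

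For (ii), note that $F_0(\eta)=0$ for $\eta<R$. Let $Rn\le\eta<R(n+1)$ with $n\ge1$. We have $\mathbb P[k_0=n]\ge\sqrt{2/\pi}\,e^{-n^2/2}$. Hence (6) provides a constant $\gamma'>0$, independent of $\eta$, with

$$F_x(\eta)-F_0(\eta)\ge\gamma'e^{-n^2/2}.$$

Multiplication by $G(\eta+x_\infty)$ lowers $F_x(\eta)$ by at most $1-G(n+x_\infty)\le e^{-n^2/2}e^{-x_\infty^2/2}$. It therefore suffices that $e^{-x_\infty^2/2}\le\gamma'$. □

**Remark 2.4** *(About second-order dominance.)* The model in [5] replaces (3) by $\mathbb E(f-\eta)^+\le\mathbb E(d-\eta)^+$ for all $\eta$. For $d=f(0,\omega)$ this reads $\int_\eta^\infty(F_x-F_0)\ge0$. Apply Proposition 2.1 to the list $-P_0,P_0,-P_1,P_1,\dots$. The integral is then piecewise linear in $\eta$, and its values at the integer breakpoints alternate between zero and the numbers $\gamma_na_0P_r$. Hence Corollary 2.2, and with it Theorems 3.2(a) and 3.4 below, also hold for this order.

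## 3 Algorithmic Unsolvability

### 3.1 Normal Right-Hand Sides

We work in Setting N and write $\mathbb N=\{1,2,\dots\}$. Define

$$H_\lambda(n):=1-\frac{G(\lambda n)}{G(\lambda n+\lambda)},\qquad U:=H_{12},\qquad V:=H_{24}.$$

Then $h(n)=(U(n-1),U(n),U(n+1),V(n))$.

Let $\phi$ be the standard normal density and $\bar G:=1-G$. We use the elementary bounds

$$\bar G(t+\lambda)\le e^{-\lambda t-\lambda^2/2}\,\bar G(t)\quad(t\ge0),\qquad \frac{t\,\phi(t)}{1+t^2}\le\bar G(t)\le\frac{\phi(t)}t\quad(t>0).$$

Moreover, $\bar G(\lambda n)-\bar G(\lambda n+\lambda)\le H_\lambda(n)\le\bar G(\lambda n)$. For $\lambda\in\{12,24\}$ it follows that

$$\tfrac14\le H_\lambda(0)\le\tfrac12,\qquad 0<H_\lambda(n+1)<\tfrac1{100}H_\lambda(n)\quad(n\ge0),\tag{10}$$

$$\tfrac14\le\frac{\lambda n\,H_\lambda(n)}{\phi(\lambda n)}\le1\quad(n\ge1),\qquad\lim_{n\to\infty}\frac{\lambda n\,H_\lambda(n)}{\phi(\lambda n)}=1.\tag{11}$$

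We represent an integer $n$ by the triple $(U(n),U(n+1),V(n))$. Quotients of its entries reveal both $n$ and $n^2$.

**Proposition 3.1** *Let $A\subseteq\mathbb N^2$ be recursively enumerable. There are finitely many integer polynomials $P_r(a,h)$, where $a=(a_0,u_1,v_1,w_1,\dots,u_I,v_I,w_I)$, such that:*

*(i) If $a_0>0$ and $P_r(a,h(n))\ge0$ for all $r$ and all $n\ge1$, then some $(n_1,n_2)\in A$ satisfies*

$$|u_i-U(n_i)|\le U(n_i)^2,\qquad|w_i-V(n_i)|\le V(n_i)^2\qquad(i=1,2).\tag{12}$$

*(ii) For each $(n_1,n_2)\in A$ there is $a\in(0,1)^{3I+1}$ with $u_i=U(n_i)$ and $w_i=V(n_i)$ for $i=1,2$, and with $\inf_{r,n}P_r(a,h(n))>0$.*

**Proof:** By the Davis–Putnam–Robinson–Matiyasevich theorem [12], $A$ is a projection of the set of positive integer solutions of a polynomial equation. Arrange both sides to have positive coefficients, introduce unknowns for intermediate results, and express products through $(n+n')^2=n^2+n'^2+2nn'$. We find that $(n_1,n_2)\in A$ if and only if there are $n_3,\dots,n_I\in\mathbb N$ satisfying a fixed finite system of equations of the forms

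$$n_i=1,\qquad n_i+n_j=n_k,\qquad n_i^2=n_k.\tag{13}$$

We first force each triple to represent an integer. Put

$$S(t,H):=(t-4H)(4t-H),\qquad B(t,H):=(t-H)^2-H^4.$$

On each triple $(u,v,w)=(u_i,v_i,w_i)$ we impose

$$u-a_0\ge0,\qquad1-10u\ge0,\qquad\bigl(u-2U(n)\bigr)\bigl(2u-U(n-1)\bigr)\ge0,\tag{14}$$

$$S(u,U(n))\,B(t,H)\ge0\quad\text{for }(t,H)=(u,U(n)),\ (v,U(n+1)),\ (w,V(n)).\tag{15}$$

Suppose that these inequalities hold for all $n\ge1$ and that $a_0>0$. Then $0<2u<U(0)$. Let $n_i$ be the least $n\ge1$ with $2u\ge U(n)$. The last inequality in (14) gives $u\le2U(n_i)$. Hence $S(u,U(n_i))<0$, and (15) yields $|t-H|\le H^2$ for all three pairs at $n=n_i$. In particular, (12) holds, and $u,v,w$ are within a factor two of $U(n_i),U(n_i+1),V(n_i)$.

By (11) we obtain

$$\Bigl|\log\frac{u_i}{v_i}-72(2n_i+1)\Bigr|\le5\log2,\qquad\Bigl|\log\frac{u_i}{w_i}-216\,n_i^2\Bigr|\le5\log2.\tag{16}$$

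The number $\Lambda:=2^{104}$ satisfies $|\log\Lambda-72|\le5\log2$. With the three kinds of equations in (13) we associate, respectively, the quotients

$$Q=\frac{u_i}{v_i}\Lambda^{-3},\qquad Q=\frac{u_i}{v_i}\frac{u_j}{v_j}\frac{v_k}{u_k}\Lambda^{-1},\qquad Q=\Bigl(\frac{u_i}{w_i}\Bigr)^2\Bigl(\frac{v_k}{u_k}\Bigr)^3\Lambda^3.$$

By (16), $\log Q$ differs by at most $40\log2$ from $144(n_i-1)$, from $144(n_i+n_j-n_k)$, or from $432(n_i^2-n_k)$. Thus $|\log Q|\le40\log2$ if the equation holds. Otherwise $|\log Q|\ge144-40\log2>41\log2$.

For each equation in (13) we add the two inequalities

$$2^{-41}\le Q\le2^{41},\tag{17}$$

with denominators cleared. The polynomials in (14), (15) and (17) then satisfy (i).

For (ii), take a solution of (13) and set

$$(u_i,v_i,w_i):=(U(n_i),U(n_i+1),V(n_i)),\qquad a_0:=\tfrac12\min_iu_i.$$

All inequalities not involving $n$ hold strictly. By (10), both factors of the product in (14) are negative for $n\le n_i$, and both are positive for $n>n_i$. In (15), both factors are negative for $n=n_i$, and both are positive otherwise. Each of these products has a positive limit as $n\to\infty$. The infimum is therefore positive. □

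A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. The interval $(0,1)$ contains such numbers that are not computable [17].

**Theorem 3.2** *Consider (4) for models of type N, that is, with (A1), (A2), deterministic $T$, and a right-hand side consisting of constants and independent standard normal variables.*

*(a) There are a fixed model and objective, with benchmark $d=f(0,\omega)$, for which the following is undecidable: given a rational box $X\subseteq[0,1]^m$ and a rational feasible point $\hat x$, is $\hat x$ optimal?*

*(b) There are a fixed model and benchmark for which the following is undecidable: given a rational box $X'\subseteq[0,1]^m$, is (4) feasible for $X=X'\times\mathbb R_+$?*

*(c) Every upper semicomputable $\vartheta\in(0,1)$ is the infimum of an instance with $X=[0,1]^m\times\mathbb R_+$. In particular, the infimum can be finite and noncomputable.*

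*The benchmarks in (b) and (c) are integer-valued costs $f(0,\omega)$ of models from Proposition 2.1.*

**Proof:** Let $K\subseteq\mathbb N$ be recursively enumerable and undecidable. Apply Proposition 3.1 to $A=K\times\mathbb N$, and then apply Propositions 2.1 and 2.3 to the resulting polynomials.

Given $t\in\mathbb N$, compute a rational interval $J_t\subseteq[0,1]$ with

$$U(t)\in p(J_t)\subseteq[U(t)/2,\,2U(t)].$$

Let $X_t$ be the unit cube with the coordinate belonging to $u_1$ restricted to $J_t$. By (10), condition (12) on $X_t$ forces $n_1=t$.

If $t\notin K$, Proposition 3.1(i) shows that no $x\in X_t$ with $x_0>0$ satisfies (9). If $t\in K$, Proposition 3.1(ii) supplies an $x\in X_t$ with $x_0>0$ that satisfies (9) with positive infimum. By Proposition 2.3, the extended model is feasible over $X_t\times\mathbb R_+$ exactly when $t\in K$. This proves (b).

For (a), use the unextended model and minimize $-x_0$ over $X_t$. By Corollary 2.2, any rational $\hat x\in X_t$ with $\hat x_0=0$ is feasible. It is optimal exactly when $t\notin K$.

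For (c), let $\varrho(n_1,n_2)$ be the least value of $u_1^4w_2/(u_2^4w_1)$ subject to (12). This number is computable from $(n_1,n_2)$. Since $p(\vartheta)$ is upper semicomputable, the set

$$A:=\{(n_1,n_2):\ \varrho(n_1,n_2)>p(\vartheta)\}$$

is recursively enumerable. Take its polynomials from Proposition 3.1. Add a first-stage variable $x_*$, with $a_*=p(x_*)$, and the polynomial $a_*u_2^4w_1-u_1^4w_2$. We minimize $x_*$ in the extended model of Proposition 2.3.

Every feasible point satisfies $p(x_*)\ge\varrho(n_1,n_2)$ for some $(n_1,n_2)\in A$. Hence $x_*>\vartheta$.

Conversely, let $\vartheta<\vartheta'<1$, and choose a rational $\lambda$ with $p(\vartheta)<\lambda^3<p(\vartheta')$. By (11), $n^3U(n)^4/V(n)$ has a positive limit. Let $n_1,n_2\to\infty$ with $n_2/n_1=\lambda$. Then both $\varrho(n_1,n_2)$ and

$$\frac{U(n_1)^4\,V(n_2)}{U(n_2)^4\,V(n_1)}$$

tend to $\lambda^3$. For large $n_1$ the pair therefore lies in $A$. At the point from Proposition 3.1(ii), with $x_*=\vartheta'$, the added polynomial is then positive. Proposition 2.3(ii) gives a feasible point of value $\vartheta'$. Thus the infimum equals $\vartheta$. □

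In (a), the cost of $\hat x$ has the distribution of the benchmark. The proof therefore also shows that it is undecidable whether a given decision is strictly dominated by another decision in the box.

### 3.2 Random Technology Matrix

In Setting P the unbounded variable can be dispensed with. We store an infinite computation in the digits of finitely many first-stage variables, and the constraints (9) check it step by step.

A counter machine has finitely many numbered states and finitely many counters with values in $\mathbb Z_+$. A transition changes the state and may increment a counter, decrement a positive counter, or require a counter to be zero. Several transitions may be applicable at once. A configuration $\tau\in\mathbb Z_+^\ell$ lists the state and then the counters.

On nonnegative integers, each transition is a system of linear equations between consecutive configurations. Form the sum of squares for each system, and multiply these sums. This gives an integer polynomial $\Gamma$ such that $\Gamma(\tau,\tau')=0$ exactly when $\tau'$ may follow $\tau$. An *infinite run* is a sequence $\tau^0,\tau^1,\dots$, starting at a prescribed $\tau^0$, with $\Gamma(\tau^j,\tau^{j+1})=0$ for all $j$. There is a constant $C_0$ such that the entries of $\tau^j$ never exceed $C_0+j$.

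**Proposition 3.3** *From a counter machine and its initial configuration one can compute a model of type P, with $m=2\ell+3$ and $d=f(0,\omega)$, and a rational box $X=[0,1]\times X'\subseteq[0,1]^m$, such that:*

*(i) If there is an infinite run, then there is a feasible point with $x_0=1$.*

*(ii) Every feasible point with $x_0>0$ determines an infinite run. The states of this run at even times can be computed from one fixed coordinate of the point.*

**Proof:** The Poisson probabilities give

$$\frac{(1-h_1(n))\,h_2(n)}{h_1(n)}=\frac{\mathbb P[Y=n-1]}{\mathbb P[Y=n]}=n.$$

After clearing positive denominators, we can therefore use in (9) any finite system of integer polynomial inequalities in $n$, $1/n$ and $\|nx_i\|$, $i\ge1$. Below, $\|\cdot\|$ acts componentwise on vectors, and $|\cdot|$ is the Euclidean norm.

*Parameters.* Choose an integer $D\ge5$ with $D>\deg\Gamma$ and $D\equiv2\pmod3$. Let $N_0=2\cdot8^l$ with $l\ge1$, and put $N_{j+1}:=N_j^D$ and $n_0:=N_0$. We take $l$ so large that $2\ell(C_0+j+2)^2\le N_j^2$ for all $j$, and that for all $n\ge N_0$

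$$|\Gamma(\alpha)-\Gamma(\alpha')|\le\tfrac14\quad\text{if }\alpha,\alpha'\in[0,3n]^{2\ell}\text{ differ by at most }n^{-D}\text{ in each entry}.\tag{18}$$

Since $N_j\equiv2\pmod7$ for even $j$ and $N_j\equiv4\pmod7$ for odd $j$, the functions

$$\chi_0(n):=3-7\|n/7\|,\qquad\chi_1(n):=7\|n/7\|-2$$

satisfy $\chi_i(N_j)=1$ if $j\equiv i\pmod2$, and $\chi_i(N_j)=0$ otherwise.

Write $x=(x_0,\xi,\xi',\psi^0,\psi^1)$ with $\psi^0,\psi^1\in[0,1]^\ell$. The box is defined by

$$\xi\in\Bigl[\frac1{N_0}+\frac1{N_1},\ \frac1{N_0}+\frac2{N_1}\Bigr],\qquad\xi'=\frac17,\qquad N_1\psi^0\in\tau^0+[0,\tfrac14]^\ell.$$

*Constraints.* Put $\delta(n):=n^{D-1}\|n\xi\|-1$. For $i=0,1$ define

$$\alpha_i(n):=\bigl(n^{D-1}\|n\psi^i\|,\ n^{D^2-1}\|n\psi^{1-i}\|\bigr),\qquad E_i(n):=16\,\Gamma(\alpha_i(n))^2+\frac{|\alpha_i(n)|^2}{n^2}.$$

Choose a positive integer $C$ with $|\chi_i(n)|E_i(n)\le n^C$ for all $n\ge N_0$ and all $x$. For all $n\ge N_0$ we impose

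$$\delta(n)\ge0,\qquad\bigl(\delta(n)-2n^{D-D^2}\bigr)\bigl(\delta(n)-2\bigr)\ge0,\tag{19}$$

$$\chi_i(n)E_i(n)\le3+(n\,\delta(n))^C\qquad(i=0,1).\tag{20}$$

Condition (19) will force $\delta(N_j)$ to be very small, so that (20) checks the $j$-th transition at $n=N_j$. For $i\equiv j\pmod2$ we write $\alpha_i(N_j)=(\sigma^j,\hat\sigma^j)$.

*Proof of (ii).* By Corollary 2.2, conditions (19) and (20) hold. We repeatedly use that $\|kt\|=\bigl\|k\|t\|\bigr\|$ for integers $k$.

If $\delta(n)<2$, then (19) gives $0\le\delta(n)\le2n^{D-D^2}$. Consequently $\|n^D\xi\|=\delta(n)$, and

$$\delta(n^D)=n^{D^2-D}\delta(n)-1\le1.$$

The box ensures $\delta(N_0)\le1$. By induction, $0\le N_j\delta(N_j)\le1$ for all $j$. Now (20) gives $E_i(N_j)\le4$ for $i\equiv j$, and hence

$$|\Gamma(\sigma^j,\hat\sigma^j)|\le\tfrac12,\qquad|\sigma^j|\le2N_j,\qquad|\hat\sigma^j|\le2N_j.$$

Let $i\equiv j$. The vector $N_j^{D-1}\|N_j\psi^{1-i}\|=N_j^{D-D^2}\hat\sigma^j$ has entries at most $1/2$. It therefore equals $\|N_{j+1}\psi^{1-i}\|$, which shows that $\sigma^{j+1}=\hat\sigma^j$. Moreover,

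$$\|\sigma^j\|=\|N_{j+1}\psi^i\|=N_{j+1}^{1-D^2}\hat\sigma^{j+1},$$

and the entries of this vector are at most $2N_{j+1}^{2-D^2}\le N_j^{-D}$.

Round $\sigma^j$ to the nearest integer vector $\tau^j$. By the definition of the box, this gives the prescribed $\tau^0$. By (18), the integer $\Gamma(\tau^j,\tau^{j+1})$ has absolute value at most $3/4$, so it vanishes. Thus $(\tau^j)$ is an infinite run.

For even $j$, the first entry of $\sigma^j$ can be approximated arbitrarily well from the first entry of $\psi^0$. It lies within $1/4$ of the state, so the state can be computed.

*Proof of (i).* Given an infinite run, put $x_0=1$, $\xi'=1/7$ and

$$\xi:=\sum_{j\ge0}\frac1{N_j},\qquad\psi^i:=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\frac{\tau^j}{N_{j+1}}.$$

Then

$$\delta(N_j)=N_{j+1}\sum_{k\ge j+2}N_k^{-1}\in\bigl[0,\,2N_j^{D-D^2}\bigr].$$

We claim that $\delta(n)\ge2$, that is, $\|n\xi\|\ge3n^{1-D}$, for every other $n\ge N_0$. This follows from the classical Liouville argument for lacunary series. Let $N=N_j<n<N^D$.

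- Suppose $n\ge N^2$. Write $\xi=k/N^D+\epsilon$ with $k$ odd and $0<\epsilon\le2N^{-D^2}$. Since $N^D$ is a power of two not dividing $n$, we get $\|n\xi\|\ge N^{-D}-n\epsilon\ge\frac12N^{-D}\ge3n^{1-D}$.
- Suppose $n<N^2$. Write $\xi=k/N+\epsilon$ with $k$ odd and $N^{-D}\le\epsilon\le2N^{-D}$, so that $n\epsilon\le1/(2N)$. If $N$ does not divide $n$, then $\|n\xi\|\ge1/(2N)\ge3n^{1-D}$. Otherwise $n\ge2N$, and $\|n\xi\|=n\epsilon\ge2^Dn^{1-D}$.

This proves (19) for all $n$. By the choice of $C$, it also proves (20) for all $n$ other than the $N_j$.

At $n=N_j$, the summands of $\psi^0$ and $\psi^1$ with index below $j$ contribute integers to $N_j\psi^0$ and $N_j\psi^1$. The entries of $\tau^k$ are at most $N_k$, so the remaining summands contribute at most $2N_j^{2-D}\le1/2$. Hence

$$\sigma^j=\tau^j+N_{j+1}\sum_{k\ge j+2,\ k\equiv j}\frac{\tau^k}{N_{k+1}},\qquad\hat\sigma^j=\sigma^{j+1}.$$

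The entries of $\sigma^j-\tau^j$ lie between $0$ and $2N_{j+1}N_{j+2}^{1-D}\le N_j^{-D}$. In particular, $N_1\psi^0=\sigma^0$ meets the restriction of the box. By (18) and the choice of $N_0$, we have $E_i(N_j)\le2$ for $i\equiv j$. For the other value of $i$, $\chi_i(N_j)=0$. Thus (20) holds, and $x$ is feasible. □

**Theorem 3.4** *Consider (4) for models of type P, that is, with (A1), (A2), Poisson and uniform right-hand sides, and $T$ affine in one of the Poisson variables. Let $d=f(0,\omega)$, and let $X\subseteq[0,1]^m$ be a rational box.*

*(a) Feasibility is undecidable for $m=9$. For feasible instances with $m=9$ whose optimal value is $-1$ or $0$, it is undecidable which value occurs.*

*(b) For some $m$, there is an instance that has an optimal solution, has no computable feasible point, and has a noncomputable optimal value.*

**Proof:** It is undecidable whether a deterministic machine with two counters halts [13]. Apply Proposition 3.3 with $\ell=3$. The minimum of $-x_0$ is $-1$ if the machine runs forever, and $0$ otherwise. After fixing $x_0=1$ in the box, the instance is feasible exactly when the machine runs forever. This proves (a).

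For (b), we use Kleene's theorem that there is a decidable infinite binary tree without a computable infinite path [10]. Counter machines can simulate any algorithm [13]. We may thus take a machine that repeats the following steps. It guesses a bit, passes through two consecutive states reserved for the value of that bit, and appends the bit to a stored word. It then halts if the word is not in the tree.

Infinite runs exist, and each of them spells out an infinite path. After each guess, exactly one of the two reserved states is visited at an even time. The states at even times therefore determine the path.

Apply Proposition 3.3 and fix $x_0=1$. The feasible set is nonempty. It is compact, since the inequalities (9) are continuous in $x$. At every feasible point, the coordinate singled out in Proposition 3.3(ii) computes an infinite path of the tree, so it is not computable. Take this coordinate as the objective. Its minimum is attained and hence is not computable either. □

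**Remark 3.5** *(About finitely many thresholds.)* In the instance of (b), impose (3) only for $\eta<R(N+1)$, and let $\varphi_N$ be the optimal value. The remaining constraints (19) and (20) are semialgebraic with rational coefficients, so $\varphi_N$ can be computed [18]. By compactness, $\varphi_N$ increases to the true optimal value. These lower bounds converge, but they admit no computable error estimate that tends to zero.

## 4 Bounded Data

The constructions above use infinitely many values of the level $k_0$. With a uniformly distributed right-hand side, the questions of Section 3 become decidable by standard arguments.

**Proposition 4.1** *Assume (A1), (A2), deterministic $T$, and bounded $X$. Let $z$ be a rational affine image of a vector $\upsilon$ that is uniformly distributed on a unit cube. Let $d$ be the cost of a rational decision, or have finitely many rational values with rational probabilities. Then a semialgebraic description of the feasible set of (4) can be computed. Feasibility and optimality of a rational point are decidable, and a finite optimal value is a computable algebraic number.*

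**Proof:** The vectors $t=z-Tx$ range over a bounded set. Let $r_1,\dots,r_J$ be integer generators of the cone $\{r\ge0:Wr=0\}$. By (A2), $q^\top r_j\ge0$.

Every feasible $y$ in (2) has the form $\bar y+\sum_j\lambda_jr_j$, where $\lambda_j\ge0$ and $\bar y$ is a convex combination of vertices of $\{y\ge0:Wy=t\}$. Subtracting $\sum_j\lfloor\lambda_j\rfloor r_j$ preserves feasibility and does not increase the cost. Hence $y$ may be confined to a computable box. By Fourier–Motzkin elimination, the set of all $(x,\eta,\upsilon)$ with $f\le\eta$ is a computable finite union of rational polyhedra.

Decompose this union into cylindrical cells. On each cell, every coordinate of $\upsilon$ either equals a rational affine function of the preceding coordinates or ranges between two such functions. Iterated integration shows that $F_x(\eta)$ is piecewise polynomial in $(x,\eta)$, with computable rational pieces. The same holds for $\mathbb P[d\le\eta]$. Thus (3) is a first-order formula over the real field. Tarski's quantifier elimination [18] gives all assertions. □

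**Remark 4.2** *(About the remaining cases.)* With continuous recourse, deterministic $T$ and normal $z$, the function $x\mapsto F_x(\eta)$ is log-concave [15]. The feasible set is then convex, so integrality in the second stage is essential for Corollary 2.2.

We leave open whether (4) is decidable in that convex case, or for normal data with a finitely supported benchmark. We also leave open whether feasibility is decidable for normal right-hand sides and bounded $X$. Finally, the probability differences in our instances become extremely small. The theorems do not exclude algorithms that accept a prescribed positive violation of (3).
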